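# Reciprocal Distances Determine the Running Time of Lexicase Selection up to a Sharp Factor of $\sqrt{\log N}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population diversity is known to be sufficient for lexicase selection to be fast. We ask how precisely diversity can predict the running time, and which measure does it best. We define the Harmonic Similarity $H$ of a population, a sum of reciprocal phenotypical distances. For every population of size $N$, the expected running time is $O(H\sqrt{\log N})$, and it is at least $H$ for some ranking of the losses. The term $\log N$ can be replaced by one plus the entropy of the selected parent. We then show that the square root is exact, and that no function of the pairwise distances is a better predictor.

## 1 Introduction

Lexicase selection [1] chooses a parent by filtering a population of $N$ individuals through $C$ training cases in random order. This can take $N\cdot C$ evaluations, but usually takes far fewer [2]. Helmuth, Lengler and La Cava [3] explained this by diversity. They defined the $\varepsilon$-Cluster Similarity $k$ of a population and bounded the expected number of evaluations by

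$$B:=4N/\varepsilon+2kC.$$

They also showed that the average distance in the population is a poor predictor. To our knowledge, theirs is still the best guarantee of this kind.

Later work proved that selection probabilities are NP-hard to compute [4], and gained speed by changing the selection distribution [5,6,7]. For binary losses, essentially the same random process appears in explainable clustering as the *set elimination game* [8,9]. There the object of study is the quality of the winner, not the cost of finding it.

The bound $B$ is only a sufficient condition, and it sees the population at a single scale $\varepsilon$. This leaves open *how much the distances in a population can tell us about the running time at all*. We answer this question up to constant factors.

### 1.1 Our contributions

1. We introduce a parameter-free measure, the *Harmonic Similarity* $H$. We prove that the expected running time is $O(H\sqrt{1+S})$, where $S\le\ln N$ is the entropy of the selected parent (Theorem 1). It is also $O(H\sqrt{\log(2+Q)})$, where $Q=\min\{N,NC/H\}$ (Theorem 2). Both bounds cover semi-dynamic $\epsilon$-lexicase selection, which is not analyzed in [3].
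2. We improve the guarantee $B$ to $O(H\sqrt{\log(B/H)})$. This is always $O(B)$ and can be polynomially smaller. Conversely, low Harmonic Similarity is necessary for any guarantee that does not depend on which individuals are better (Theorem 3).
3. We construct two populations with *identical* distance matrices. One has running time $\Omega(H\sqrt{\log Q})$, while the other has running time $O(H)$ however its losses are ranked (Theorem 4). So Theorem 2 is tight throughout its parameter range, and no distance-based measure can close the gap.

Sums of reciprocal distances are familiar as harmonic centrality [10], and Dasgupta and Sinha [11] use such a sum to bound the failure probability of random partition trees. Our entropy step follows the argument of Russo and Zou [12] for adaptively chosen statistics.

## 2 Preliminaries

### 2.1 Lexicase Selection

Let $\mathcal N$ be a population of size $N\ge2$, and let $L(n,c)$ be the loss of individual $n$ on case $c$. Each case has a fixed tolerance $\delta_c\ge0$. The algorithm draws a uniformly random order $c_1,\dots,c_C$ of the cases. Starting from $\mathcal N_0=\mathcal N$, it forms the pools

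$$\mathcal N_t=\Big\{n\in\mathcal N_{t-1}: L(n,c_t)\le \min_{m\in\mathcal N_{t-1}}L(m,c_t)+\delta_{c_t}\Big\}.$$

The parent $W$ is a uniformly random member of $\mathcal N_C$. This is *semi-dynamic $\epsilon$-lexicase selection* [2]. By *plain* lexicase selection we mean the setting of [3], where all tolerances are zero and no two individuals have the same loss vector.

We write $p_w=\Pr[W=w]$ and $S=\sum_w p_w\ln(1/p_w)$. The history of the first $t$ cases is $\mathcal F_t$. The running time $M$ is the number of evaluations, that is, the sum of $|\mathcal N_t|$ over all $t<C$ with $|\mathcal N_t|>1$. Put $Y_t=|\mathcal N_t|-1$ for $t<C$, and $Y_C=0$. Then

$$\sum_tY_t\le M\le2\sum_tY_t. \tag{1}$$

### 2.2 Harmonic Similarity

Individuals $m,n$ *differ* on $c$ if $|L(m,c)-L(n,c)|>\delta_c$. Their distance $d(m,n)$ is the number of cases on which they differ. The $\varepsilon$-Cluster Similarity of [3] is the least $k\ge2$ such that any $k$ individuals include two at distance at least $\varepsilon C$.

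**Definition 1 (Harmonic Similarity).** Let

$$g(m,n)=\frac{C+1}{d(m,n)+1},\qquad h(w)=\sum_{n\ne w}g(w,n).$$

The *Harmonic Similarity* of the population is $H=\max_w h(w)$.

Small $H$ means high diversity. We always have $H\ge N-1$, and $g(m,n)\le C/d(m,n)$. The value $H$ is read off the distance matrix in time $O(N^2)$, with no search for cliques.

The weights $g$ are waiting times. If $m,n\in\mathcal N_t$, then all cases on which they differ are still unused, and the two cannot both survive such a case. The first of $d\ge1$ marked items in a random order of $C-t$ items has expected position $(C-t+1)/(d+1)$. Hence, for distinct $m,n\in\mathcal N_t$,

$$E\big[\,|\{u: t\le u<C,\ m,n\in\mathcal N_u\}|\ \big|\ \mathcal F_t\big]\le g(m,n). \tag{2}$$

This is trivial for $d(m,n)=0$, so near-duplicates need no special treatment.

For plain lexicase selection, let $\tau(m,n)$ be the position of the first case on which $m$ and $n$ differ. The pool $\mathcal N_t$ consists of the individuals that agree with $W$ on the first $t$ cases, so

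$$\sum_tY_t=\sum_{n\ne W}\tau(n,W). \tag{3}$$

If $W$ were a fixed individual $w$, the expectation of (3) would be $h(w)$. The difficulty is that $W$ depends on the same random order as the waiting times.

For an example, take individuals $0,\dots,C$, where individual $i$ has loss $1$ on the first $i$ cases and loss $0$ elsewhere. Then $d(i,j)=|i-j|$ and $H=\Theta(N\log N)$. Individual $0$ always wins, so $E[M]=\Theta(N\log N)$ by (3). However, $k>\varepsilon C$, and thus $B=\Omega(N^{3/2})$ for every $\varepsilon$.

Distances record where individuals differ, but not which of them is better. The next definition gives the quantity that a diversity measure can hope to predict.

**Definition 2 (Reranking).** A *reranking* applies, separately for each case, an injective map to the losses on that case. For plain lexicase selection, $M^*$ is the maximum of $E[M]$ over all rerankings of the population.

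Rerankings preserve all distances, and hence both $k$ and $H$.

## 3 Theoretical Result: Low Harmonic Similarity Gives Short Running Times

### 3.1 Preliminaries

We use a discrete form of Khas'minskii's lemma [13].

**Lemma 1.** Let $X_0,\dots,X_C\ge0$ be adapted to $(\mathcal F_t)$. Suppose that $E[\sum_{u\ge t}X_u\mid\mathcal F_t]\le\mu$ whenever $X_t>0$. Then for every stopping time $\sigma$ and every $\lambda\ge0$ with $\lambda\mu<1$,

$$E\Big[\exp\Big(\lambda\sum_{u\ge\sigma}X_u\Big)\ \Big|\ \mathcal F_\sigma\Big]\le\frac1{1-\lambda\mu}.$$

*Proof.* The hypothesis extends to all $t$ by conditioning at the next time with a positive term. For an integer $b\ge1$,

$$\Big(\sum_{u\ge\sigma}X_u\Big)^b\le b!\sum_{\sigma\le u_1\le\dots\le u_b}X_{u_1}\cdots X_{u_b}.$$

Summing out $u_b,\dots,u_1$ in turn bounds the conditional expectation by $b!\,\mu^b$. Now sum the exponential series. ∎

Time $t$ belongs to *phase* $i\ge0$ if $2^i\le Y_t<2^{i+1}$. Let $Z_i$ be the sum of $Y_t$ over phase $i$. Let $Z_i(w)$ be the same sum restricted to times with $w\in\mathcal N_t$, so that $Z_i(W)=Z_i$. Let $\sigma_i$ be the first time with $Y_t<2^{i+1}$.

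The analysis has two steps. First, capping the cost of each phase at $H$ loses only a constant factor. Second, the capped cost seen by a fixed individual has a Gaussian upper tail. This tail is the source of the square root.

**Lemma 2.** For every phase $i$, we have $E[Z_i]\le3E[\min\{Z_i,H\}]$.

*Proof.* Suppose that $t$ is in phase $i$. For $u<C$, the number of ordered pairs of distinct members of $\mathcal N_u$ is $Y_u|\mathcal N_u|$. By (2),

$$E\Big[\sum_{u\ge t}Y_u|\mathcal N_u|\ \Big|\ \mathcal F_t\Big]\le\sum_{m\in\mathcal N_t}h(m)\le2^{i+1}H.$$

Since $|\mathcal N_u|>2^i$ throughout the phase, the expected cost of the phase from time $t$ onwards is at most $2H$.

We apply this at the first time at which the accumulated cost of the phase, including the current term, reaches $H$. This stopping time occurs exactly when $Z_i\ge H$, and the cost strictly before it is less than $H$. Therefore

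$$E[Z_i]\le E[\min\{Z_i,H\}]+2H\Pr[Z_i\ge H]\le3E[\min\{Z_i,H\}].\qquad∎$$

For a finite set $I$ of phases, put

$$G_I(w)=\sum_{i\in I}\min\{Z_i(w),H\},\qquad\psi(\lambda)=\lambda+2H\lambda^2.$$

**Lemma 3.** For every individual $w$ and every $\lambda>0$,

$$E\big[e^{\lambda G_I(w)}\mid\mathcal F_{\sigma_{\max I}}\big]\le e^{6h(w)\psi(\lambda)}.$$

*Proof.* Number the other individuals $n_1,\dots,n_{N-1}$ so that $g(w,n_r)$ is non-increasing in $r$. Define

$$\mu_i=2\sum_{2^{i-1}<r<5\cdot2^{i-1}}g(w,n_r).$$

Each index lies in at most three of these windows. Hence $\sum_i\mu_i\le6h(w)$. Also, $\mu_i\le2H$.

Let $X_u=Y_u$ if $u$ is in phase $i$ and $w\in\mathcal N_u$, and let $X_u=0$ otherwise. If $X_u>0$, then at most $2^{i-1}\le Y_u/2$ pool members have an index $r\le2^{i-1}$. So $X_u$ is at most twice the number of indices $r>2^{i-1}$ with $w,n_r\in\mathcal N_u$. At a time $t$ with $X_t>0$, fewer than $2^{i+1}$ such indices remain. By (2) and the ordering of the $n_r$, we obtain $E[\sum_{u\ge t}X_u\mid\mathcal F_t]\le\mu_i$.

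We claim that

$$E\big[e^{\lambda\min\{Z_i(w),H\}}\mid\mathcal F_{\sigma_i}\big]\le e^{\mu_i\psi(\lambda)}. \tag{4}$$

If $\lambda\mu_i\le1/2$, Lemma 1 bounds the left side by

$$(1-\lambda\mu_i)^{-1}\le e^{\lambda\mu_i+\lambda^2\mu_i^2}\le e^{\mu_i\psi(\lambda)}.$$

If $\lambda\mu_i>1/2$, the left side is at most $e^{\lambda H}\le e^{2H\lambda^2\mu_i}$. This proves (4).

For $i'>i$, the variable $Z_{i'}(w)$ is determined by $\mathcal F_{\sigma_i}$. We can therefore apply (4) to the phases in $I$ one at a time, starting with the smallest. ∎

### 3.2 Upper Bounds

Let $\bar h=\sum_wp_wh(w)\le H$ be the expected similarity around the selected parent.

**Theorem 1.** For every population and all tolerances,

$$E[M]\le36\,\bar h+42\sqrt{H\,\bar h\,S}.$$

In particular, $E[M]=O(H\sqrt{1+S})=O(H\sqrt{\log N})$.

*Proof.* Let $I$ contain all phases, and write $G=G_I$. By (1) and Lemma 2, $E[M]\le6E[G(W)]$. Bounding a single term by the sum of all terms and using Lemma 3, we get

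$$E\big[p_W\,e^{\lambda G(W)-6h(W)\psi(\lambda)}\big]\le\sum_wp_w\,E\big[e^{\lambda G(w)-6h(w)\psi(\lambda)}\big]\le1.$$

Jensen's inequality gives $\lambda E[G(W)]-6\bar h\psi(\lambda)-S\le0$. That is,

$$E[G(W)]\le6\bar h+12H\bar h\lambda+S/\lambda.$$

The infimum over $\lambda>0$ is $6\bar h+4\sqrt{3H\bar hS}$, and $24\sqrt3<42$. ∎

**Theorem 2.** Let $Q=\min\{N,NC/H\}$. For every population and all tolerances,

$$E[M]=O\big(H\sqrt{\log(2+Q)}\big).$$

For plain lexicase selection and every $0<\varepsilon<1$, we also have $H\le B/2$ and

$$E[M]=O\big(H\sqrt{\log(B/H)}\big).$$

*Proof.* We first show that any $\ell\ge1$ consecutive phases $I=\{a,\dots,a+\ell-1\}$ satisfy

$$\sum_{i\in I}E[Z_i]=O(H\sqrt\ell). \tag{5}$$

Let $\sigma=\sigma_{\max I}$. Let $P=\mathcal N_\sigma$ if $\sigma<C$, and $P=\emptyset$ otherwise. Then $|P|\le2^{a+\ell}$.

If $G_I(W)>0$, consider the last time that belongs to a phase in $I$. The pool at that time is a subset of $P$ with more than $2^a$ members, and each member $w$ has $G_I(w)=G_I(W)$. Hence, in all cases,

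$$e^{\lambda G_I(W)}\le1+2^{-a}\sum_{w\in P}e^{\lambda G_I(w)}.$$

Since $P$ is determined by $\mathcal F_\sigma$, Lemma 3 gives $E[e^{\lambda G_I(W)}]\le2^{\ell+1}e^{6H\psi(\lambda)}$. Jensen's inequality with $\lambda=\sqrt\ell/H$ yields $E[G_I(W)]=O(H\sqrt\ell)$. Now (5) follows from Lemma 2.

The phases with $2^{i+1}\le H/C$ cost at most $H$ together, because there are at most $C$ steps. All other phases satisfy $\max\{1,H/(2C)\}\le2^i<N$, so there are $O(\log(2+Q))$ of them. This proves the first bound.

Now consider plain lexicase selection. By the triangle inequality, fewer than $k$ individuals have distance less than $\varepsilon C/2$ from any given $w$. Thus $H\le kC+2N/\varepsilon=B/2$.

There are $O(\log(B/H))$ phases with $\varepsilon H\le2^i<N$, and $O(\log(B/H))$ phases with $H/(2C)<2^i<2k$. We apply (5) to both groups. Only the phases with $2k\le2^i<\varepsilon H$ remain, and for these we use the pairing argument of [3].

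A pool of size $x\ge2k$ contains at least $x/4$ disjoint pairs at distance at least $\varepsilon C$. Its expected decrease in one step is therefore at least $\varepsilon x/4$. The total decrease during these phases is at most $2\varepsilon H$, so their expected cost is at most $8H$. ∎

## 4 Theoretical Result: No Distance-Based Measure Does Better

In this section we consider plain lexicase selection. We begin with a converse that holds for every population.

**Theorem 3.** We have $M^*\ge H$. Without any reranking, $E[M]\ge\frac12\sum_wp_w^2\,h(w)$.

*Proof.* Choose $w$ with $h(w)=H$, and rerank so that $w$ has the smallest loss on every case. Then $W=w$ always, and (1) and (3) give $E[M]\ge H$.

For the second claim, fix $w\ne n$ and let $d=d(w,n)$. Since $\Pr[\tau(n,w)\le u]\le ud/C$,

$$E\big[\tau(n,w)\mathbf 1_{W=w}\big]\ge\sum_{u\ge0}\max\Big\{0,\ p_w-\frac{ud}C\Big\}\ge\frac{p_w^2C}{2d}\ge\frac{p_w^2}2\,g(w,n).$$

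Sum over $n$ and $w$, and use (1) and (3). ∎

So $H\le M^*\le O(H\sqrt{\log(2+Q)})$. Both ends can occur for the same distance matrix.

**Theorem 4.** Let $N,C$ and $\eta\ge N$ satisfy $Q_\eta:=\min\{N,NC/\eta\}\ge64$. There are two populations of $N$ individuals on $C$ cases, without duplicates and with the same distance matrix, such that $H=\Theta(\eta)$ and:

- **(a)** the first has $E[M]=\Omega(\eta\sqrt{\log Q_\eta})$;
- **(b)** the second has $M^*=O(\eta)$.

All implied constants are absolute.

In the slow population, $J$ groups of similar individuals keep the pool large one after another, each at a cost of order $\eta$. Each group is typically about $J$ times farther from its successors than its members are from one another. This keeps $H$ of order $\eta$. A given successor is unlikely to outlive the group, but among about $2^J$ successors one does. Each stage thus uses a factor $2^{O(J)}$ in population size, which leaves room for $J=\Theta(\sqrt{\log Q_\eta})$ stages.

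### 4.1 Setup

Let $J\ge1$ be the largest integer with $2^{J(3J+2)}\le Q_\eta/2$, and let $R=2^{3J+2}$. For $1\le j\le J$, put

$$s_j=2^J\lceil\eta/C\rceil R^{J-j},\qquad e_j=2^J\lceil C/\eta\rceil R^{J-j}.$$

The number $U=Cs_j/e_j$ does not depend on $j$ and lies in $[\eta/2,2\eta]$.

**Individuals.** A *letter* is either $(0,0)$ or a pair $(r,q)$ with $1\le r\le J$ and $q\in\mathbb F_2^J\setminus\{0\}$. We call $r$ its *reach*. A word of letters with reaches $r_1,r_2,\dots$ is *admissible* if

$$\sum_i\frac1{r_i+1}\le32.$$

For $1\le j\le J$, an individual of *level* $j$ is an admissible word of length $j-1$ followed by a number $a\in\{1,\dots,s_j\}$. The $s_j$ individuals with the same word form its *crowd*.

There are at most $J2^J\le R/(2J)$ letters. So at most $s_j/J$ individuals of level greater than $j$ begin with any given word of length $j-1$.

**Cases.** For each $j$ there are blocks $\mathcal C_{j,0},\dots,\mathcal C_{j,J}$ of $e_j$ cases each. Together they form *stage* $j$. On $\mathcal C_{j,0}$, in both populations, an individual has loss

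- $0$ if its level is less than $j$;
- $J+a$ if its level is $j$ and its number is $a$;
- $J-r$ if its $j$-th letter has reach $r$.

For $l\ge1$, let $z_{j,l}(n)=q$ if $n$ has a $j$-th letter $(r,q)$ with $r\ge l$. Otherwise let $z_{j,l}(n)=0$. The two populations differ in how $\mathcal C_{j,l}$ reveals this vector.

- In the *slow* population, the cases of the block carry labels $y\in\mathbb F_2^J$, each label equally often. The loss is the inner product $\langle z_{j,l}(n),y\rangle\in\{0,1\}$.
- In the *fast* population, half of the cases of the block are *separating*. On these, the loss is $z_{j,l}(n)$ read as a binary number. On the other half it is $0$.

In either population, individuals with different vectors differ on exactly half of the block, and individuals with equal vectors agree on all of it. So the distance matrices coincide.

**Padding.** We have used at most $2s_1\le R^J\lceil\eta/C\rceil\le N$ individuals and at most $2(J+1)e_1\le R^J\lceil C/\eta\rceil\le C$ cases. Here we use $\max\{1,\eta/C\}=N/Q_\eta$ and $Q_\eta\le\min\{C,\eta\}$.

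We add cases with loss $0$ until there are $C$. We then add *filler* individuals until there are $N$. On every case, the fillers have distinct losses that exceed all other losses.

**Harmonic Similarity.** Let $w\ne n$ be non-fillers, and let $j$ be the first position at which their sequences differ. For fixed $w$ and $j$, the possibilities are as follows.

- Both have level $j$. Then $d(w,n)\ge e_j$, and there are fewer than $s_j$ such $n$.
- Only $n$ has level $j$, and the $j$-th letter of $w$ has reach $r_j$. Then $d(w,n)\ge e_j+r_je_j/2\ge e_j(r_j+1)/2$, and there are $s_j$ such $n$.
- The level of $n$ exceeds $j$. Then the two differ on all of $\mathcal C_{j,0}$ or on half of $\mathcal C_{j,1}$. There are at most $s_j/J$ such $n$.

In particular, there are no duplicates. By admissibility, and counting the fillers,

$$h(w)\le U+64U+2U+N.$$

A filler has $h=N-1$. A member of the level-1 crowd has $h\ge(s_1-1)(C+1)/(e_1+1)\ge U/4$. Thus $H=\Theta(\eta)$.

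**Order of the stages.** Let $T_j$ be the position of the first case of $\mathcal C_{j,0}$, and let $T_0=0$. Let $A_1$ be the event that, for each $j$, no case of a stage greater than $j$ comes before $T_j$. A union bound gives

$$\Pr[\text{not }A_1]\le\sum_{j<J}\frac{(J+1)\sum_{i>j}e_i}{e_j}\le\frac{2J^2}R\le\frac1{8J}. \tag{6}$$

### 4.2 The Slow Population

*Proof of Theorem 4(a).* Let $r_j^*$ be the largest $r\in\{0,\dots,J\}$ such that fewer than $J$ cases of $\mathcal C_{j,1}\cup\dots\cup\mathcal C_{j,r}$ come before $T_j$. If $r_j^*<r$, then the first $J$ cases of $\mathcal C_{j,0}\cup\dots\cup\mathcal C_{j,r}$ all avoid $\mathcal C_{j,0}$. This has probability at most $(r/(r+1))^J$. Hence

$$E\Big[\frac1{r_j^*+1}\Big]\le\frac1{J+1}+\sum_{r=1}^J\frac1{r(r+1)}\Big(\frac r{r+1}\Big)^J\le\frac4{J+1}.$$

In the last step, we bound the $r$-th summand by three times the integral of $x^J$ over $[\frac r{r+1},\frac{r+1}{r+2}]$. By Markov's inequality, the event

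$$A_2:\quad\sum_j\frac1{r_j^*+1}\le32$$

fails with probability at most $1/8$.

Also, $\Pr[T_j\le C/(8e_j)]\le1/8$. So the event $A_3$ that $T_j>C/(8e_j)$ for at least half of all $j$ fails with probability at most $1/4$. With probability at least $1/2$, all three events hold, and we assume this from now on. We ignore the fillers, since they never attain a minimum.

For $T_{j-1}\le t<T_j$, call an individual *clean* if it has loss $0$ on all cases of $\mathcal C_{j,1},\dots,\mathcal C_{j,J}$ seen so far. Individuals of level $j$ are clean. For higher levels, being clean depends only on the $j$-th letter.

**Claim.** For $T_{j-1}\le t<T_j$, the pool consists of all clean individuals that begin with a word from some non-empty set $V$. The words in $V$ are admissible and have length $j-1$, and their $i$-th letters have reach at least $r_i^*$ for all $i<j$.

At $t=0$ this holds with $V$ containing the empty word. Suppose that it holds at time $t$. Then the crowd of every word in $V$ is in the pool. By $A_1$, the next case does not belong to a later stage, and a padding case changes nothing. Three possibilities remain.

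- The case belongs to an earlier stage. Its losses depend only on the first $j-1$ letters, so $V$ is replaced by a non-empty subset.
- The case belongs to $\mathcal C_{j,l}$ with $l\ge1$. The crowds of $V$ have loss $0$, so exactly those individuals are removed that cease to be clean.
- The case belongs to $\mathcal C_{j,0}$, so $t+1=T_j$. We treat this next, and may assume $j<J$.

Fewer than $J$ labels have appeared in $\mathcal C_{j,1},\dots,\mathcal C_{j,r_j^*}$, so some $q\ne0$ is orthogonal to all of them. Append the letter $(r_j^*,q)$ to a word of $V$, or the letter $(0,0)$ if $r_j^*=0$. The new word is admissible by $A_2$. Its crowd is clean and therefore in the pool.

The survivors of step $T_j$ are thus the pool members whose $j$-th letter has the largest reach present, and this reach is at least $r_j^*$. They are all the individuals that begin with a word from some non-empty set of words of length $j$. By $A_1$, no case of stage $j+1$ has appeared yet, so all of them are clean for that stage. This proves the claim.

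The pool therefore has at least $s_j\ge2$ members for $T_{j-1}\le t<T_j$. With $s_{J+1}=0$, the event $A_3$ gives

$$M\ge\sum_js_j(T_j-T_{j-1})=\sum_j(s_j-s_{j+1})T_j\ge\frac12\sum_js_jT_j\ge\frac{JU}{32}.$$

Hence $E[M]\ge JU/64=\Omega(\eta\sqrt{\log Q_\eta})$. ∎

### 4.3 The Fast Population

*Proof of Theorem 4(b).* Fix any reranking. Let $T_j'$ be the position of the first separating case of $\mathcal C_{j,1}$. Let $\Lambda_j\ge1$ be the first time $t$ at which $t=T_j$ or the pool contains no individual of level $j$. This is a stopping time.

If $n$ or $W$ is a filler, then $\tau(n,W)=1$. Otherwise, let $j$ be the first position at which their sequences differ. If $n$ has level $j$, then $\tau(n,W)\le\Lambda_j$. If its level is larger, then $\tau(n,W)\le T_j+T_j'$. By (3),

$$\sum_tY_t\le N+\sum_j\frac{s_j}J(T_j+T_j')+\sum_js_j\Lambda_j. \tag{7}$$

Since $E[T_j+T_j']\le3C/e_j$, the middle term has expectation at most $3U$.

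To bound the last term, let $\rho_j(t)$ be the largest $r\in\{0,\dots,J\}$ such that no separating case of $\mathcal C_{j,1},\dots,\mathcal C_{j,r}$ is among the first $t$ cases. The function $f_j(t)=1/(1+\rho_j(t))$ is non-decreasing.

Call a time $t<\Lambda_j$ a *hit* if $c_{t+1}$ lies in $\mathcal C_{j,0}$, or is a separating case of some $\mathcal C_{j,l}$ with $1\le l\le\lceil\rho_j(t)/2\rceil$. All these cases are still unused. So, given $\mathcal F_t$, a hit has probability at least $e_j/(4Cf_j(t))$.

A hit from $\mathcal C_{j,0}$ is the last hit, and every other hit at least doubles $f_j$. Summing a geometric series, we obtain

$$E[\Lambda_j]\le\frac{4C}{e_j}\,E\Big[\sum_{\text{hits }t}f_j(t)\Big]\le\frac{8C}{e_j}\,E[f_j(\Lambda_j-1)]. \tag{8}$$

Let $i$ be the level of $W$, with $i=0$ for a filler. We bound $\sum_jf_j(\Lambda_j-1)$ in three parts.

- Let $j<i$, and let $r_j$ be the reach of the $j$-th letter of $W$. At time $\Lambda_j-1$, the pool contains both $W$ and an individual of level $j$. These two differ on all separating cases of $\mathcal C_{j,1},\dots,\mathcal C_{j,r_j}$, so $\rho_j(\Lambda_j-1)\ge r_j$. By admissibility, these terms sum to at most $32$.
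- The term $j=i$ is at most $1$.
- Let $j>i$. If $i=0$, then $\Lambda_j=1$. Otherwise $\Lambda_j\le T_i$, since all individuals of level $j$ differ from $W$ on $\mathcal C_{i,0}$. In both cases, $A_1$ implies $\rho_j(\Lambda_j-1)=J$. So on $A_1$ these terms sum to at most $1$.

The whole sum never exceeds $J$. By (6), its expectation is at most $35$. Combining (1), (7) and (8), we get

$$E[M]\le2(N+3U+280U)=O(\eta).\qquad∎$$

## 5 Discussion

Take $\eta=N=C$ in Theorem 4. The two populations then have the same distance matrix, but their values of $M^*$ are $\Theta(N\sqrt{\log N})$ and $\Theta(N)$. Every function of the distances gives them the same score, including the full profile of $\varepsilon$-Cluster Similarities over all $\varepsilon$. So no such function can confine $M^*$ to an interval whose endpoints have ratio $o(\sqrt{\log N})$. Harmonic Similarity attains the ratio $O(\sqrt{\log N})$.

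Theorem 1 shows when the extra factor can arise. A running time of $KH$, for large $K$, requires selection entropy $\Omega(K^2)$. If hyperselection [14] is strong enough to keep the entropy bounded, the running time is $O(H)$. In the other direction, Theorem 3 shows that an individual $w$ selected with constant probability forces a running time of $\Omega(h(w))$.

We have not optimized the constants, and $B$ may be numerically smaller at common population sizes. The constructions in Theorem 4 use non-binary losses. Finally, Theorem 1 and the first bound of Theorem 2 use only (2) and the fact that the pools are nested and determined by the cases seen so far. They thus cover fully dynamic $\epsilon$-lexicase selection when $\delta_c$ bounds every tolerance used on case $c$, but such a choice of $\delta_c$ may be crude.

## 6 Conclusions

The phenotypical distances in a population determine its expected running time, under the worst ranking of the losses, up to a factor of $\Theta(\sqrt{\log N})$. A sum of reciprocal distances achieves this precision.

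Two questions remain. Is there an efficiently computable statistic, necessarily using more than pairwise distances, that determines $M^*$ up to a constant? And how close is the running time to $\bar h$ in populations produced by genetic programming?
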